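# Conditional Optimality of Projection for Safety Analysis via System Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Herbert and Tomlin showed that when a system splits into self-contained subsystems, the backward reachable set of a box can be computed exactly in the subsystem spaces. For other obstacles they suggest using the projections of the obstacle, which is conservative. We show that, in the worst case, this conservatism cannot be reduced without giving up dimensionality reduction. Our lower bounds assume the Strong Exponential Time Hypothesis and apply to all deterministic algorithms.

First consider an $n$-dimensional system with arbitrary transitions on a grid of $N$ points per dimension, split into two subsystems of equal size. For any obstacle that is the closure of a bounded connected open set, any guarantee better than the bounding box costs $N^{n-o(1)}$ time. Next, for any number of subsystems and any *solid* obstacle, such as a ball, the optimal exponent is the least dimension $D$ in which projection meets the required tolerance, borderline tolerances aside. For solid obstacles and Lipschitz differential equations with at least two shared states, the exponent is at least $D-2$. Finally, with $k$ four-dimensional subsystems, projection inflates a ball by $\sqrt k$, and no polynomial-time algorithm achieves $o(\sqrt k)$.

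## I. Introduction

A safety guarantee for an autonomous system is useful only if it can be computed and is not too conservative. Hamilton-Jacobi (HJ) reachability avoids conservatism by computing the backward reachable set (BRS), the set of states from which an obstacle cannot be avoided. However, it works on a grid of $N^n$ points for a system with $n$ states.

Several methods replace this grid by smaller ones, using projections [3], decoupling [4], or state dependency graphs [5]. The self-contained subsystem (SCS) formulation of Chen, Herbert and Tomlin [1] is exact even when subsystems share states and controls. It requires the unsafe set to be an intersection of subsystem unsafe sets, such as a box. For other sets, the authors note that projecting onto each subsystem gives a conservative answer. A disc then becomes its circumscribed square, and a thin diagonal wall becomes a large filled square.

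One would expect a better algorithm to recover some of this loss cheaply, and earlier negative results do not exclude that. The sequel [2] records which reconstruction formulas are available, but does not bound other algorithms. The lower bounds of [6] concern sampling. The closest results are on intersections of $k$ finite automata [7], [8]. They show that it is hard to distinguish "all $k$ accept" from "at most $k-1$ accept," which covers neither coarse approximation nor general shapes.

This paper shows that projection cannot be improved in the worst case, assuming the Strong Exponential Time Hypothesis (SETH). On grids, we prove this for connected obstacles with two equal subsystems, and for solid obstacles with any number of subsystems. For solid obstacles we also treat differential equations, losing two in the exponent.

We start from the Subset Sum lower bound of [9] and use Chinese remainder codes, as in [10]. For a thin wall, a direct reduction stops at a factor of three, an instance of the triangle inequality barrier discussed in [11]. We pass this barrier by letting each subsystem choose which residues it checks. The resulting pattern resembles approximate agreement in distributed computing [12].

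The paper is organized as follows:

- Sections II and III give the background and define the computational problem.
- Section IV proves the upper and lower bounds.
- Section V applies them to a ball and to a diagonal wall.

## II. Background

### A. System Dynamics

**Definition 1. Self-contained subsystems.** Let $z=(y_1,\dots,y_k,c)\in\mathbb R^n$, with private states $y_i\in\mathbb R^{d_i}$, $d_i\ge1$, and shared state $c\in\mathbb R^{n_c}$. The dynamics $\dot z=f(z,u)$ have the form

$$\dot y_i=g_i(y_i,c,u),\qquad \dot c=g_0(c,u). \tag{1}$$

Subsystem $i$ has state $x_i=(y_i,c)$. For nonempty $S\subseteq\{1,\dots,k\}$, the merged subsystem $x_S=((y_i)_{i\in S},c)$ is also self-contained. Its dimension is $n_S=n_c+\sum_{i\in S}d_i$.

### B. Backward Reachable Set

Each subsystem has a scalar output $h_i(x_i)$, such as a position coordinate or an implicit surface function. An *obstacle* is a nonempty compact set $K\subset\mathbb R^k$. Its unsafe set is $\{z:h(z)\in K\}$.

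**Definition 2. Backward reachable set.** Let $\zeta(z,u)$ be the final state reached from $z$ under the control $u(\cdot)$. Then

$$\mathcal V(K)=\{z:\ h(\zeta(z,u))\in K\text{ for every }u(\cdot)\}.$$

The BRS $\mathcal V_S$ of a merged subsystem is defined in the same way.

### C. The Hardness Assumption

Subset Sum asks whether some subset of given positive integers $a_1,\dots,a_\mu\le t$ sums to $t$.

**Hypothesis H.** There is no $\delta>0$ for which Subset Sum can be solved in time $t^{1-\delta}$ times a polynomial in the input length.

SETH implies H. Indeed, [9] proves under SETH that for every $\delta>0$ there is $\delta'>0$ such that Subset Sum has no $O(t^{1-\delta}2^{\delta'\mu})$ algorithm.

## III. Problem Formulation

### A. Definitions

Norms and distances are maximum norms unless stated otherwise. We write $p_S$ and $K_S$ for projections onto the coordinates in $S$, and $\circ$ for the entrywise product.

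**Definition 3. Projection hull.**

$$K^{[D]}=\{p\in\mathbb R^k:\ p_S\in K_S\text{ whenever }n_S\le D\}.$$

These sets decrease with $D$, and $K^{[n]}=K$. Exchanging two universal quantifiers, as in [1, Theorem 1], gives

$$\mathcal V(K^{[D]})=\bigcap_{n_S\le D}\mathrm{proj}^{-1}\big(\mathcal V_S(K_S)\big), \tag{2}$$

where $\mathrm{proj}^{-1}$ is back projection to the full state space. If all $d_i=d$, then $K^{[d+n_c]}=K_1\times\dots\times K_k$, and (2) is the conservative method suggested in [1].

**Definition 4. Safety problem.** Fix an obstacle $K$ and a compact *tolerance* $K'$ with $K\subset\operatorname{int}K'$. Given a system and one state $z$, an algorithm must answer "unsafe" if $z\in\mathcal V(K)$, and "safe" if $z\notin\mathcal V(K')$. Otherwise either answer is allowed.

Any method that produces a set between $\mathcal V(K)$ and $\mathcal V(K')$, and can test membership in it, solves this problem. We study two models. In both, the dimensions and the sets $K,K'$ are fixed, algorithms are deterministic, and $\ell$ is the input length.

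**Definition 5. Grid model.** Each state coordinate takes $N$ values, and the control is one bit per step. At each step, $y_i$ is updated from $(y_i,c,u)$ and $c$ from $(c,u)$. The update maps, listed step by step, and the rational outputs are given by arbitrary Boolean circuits. The exponent $\gamma_{\rm grid}$ is the infimum of all $\gamma$ for which the problem can be solved in time $N^\gamma\ell^{O(1)}$.

**Definition 6. Continuous model.** The system is (1) on the time interval $[0,1]$, with measurable controls in $[-1,1]^m$, $m\ge1$.

- The function $f$ is affine in $u$, bounded by $1$, and $1$-Lipschitz in $z$. The outputs are $1$-Lipschitz.
- All functions are given by formulas in $+,-,\times,\min,\max$ with rational constants.
- The input includes a rational scale $\varepsilon\in(0,1)$. The obstacle and tolerance are $\varepsilon K$ and $\varepsilon K'$.

A grid that resolves the obstacle has about $1/\varepsilon$ points per dimension, so we define $\gamma_{\rm cont}$ by the running time $\varepsilon^{-\gamma}\ell^{O(1)}$. We write $\gamma_{\rm int}\le\gamma_{\rm cont}$ for the exponent of *integrator systems*, in which $g_i$ does not depend on $y_i$. The Dubins Car has this structure.

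### B. Goals of This Paper

If $K^{[D]}\subseteq K'$, then (2) solves the safety problem with computations in dimension $D$. We want the converse: if projection in dimension $D-1$ misses the tolerance, then every algorithm has exponent at least $D$, or nearly so.

## IV. Optimality of Projection

### A. The Cost of Projection

**Proposition 1.** If $K^{[D]}\subset\operatorname{int}K'$, then

$$\gamma_{\rm grid}\le D,\qquad \gamma_{\rm int}\le D+5n_c+m+1,\qquad \gamma_{\rm cont}\le 2D+m+1 .$$

*Proof.* Call $S$ small if $n_S\le D$. Since $K^{[D]}$ is bounded, every index lies in a small set. By compactness there is a rational $\beta\in(0,1)$ such that $p\in K'$ whenever $\operatorname{dist}(p_S,K_S)\le4\beta$ for all small $S$. Fix a finite rational set $F$ within Hausdorff distance $\beta$ of $K$.

It suffices to compute the attainable values of $h_S$, for each small $S$, to Hausdorff distance $\beta$. In the continuous model we first divide outputs by $\varepsilon$. We answer "unsafe" exactly when all computed values are within $2\beta$ of the corresponding $F_S$. This happens if all attainable outputs lie in $K$, and it implies that they all lie in $K'$.

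*Grid model.* Enumerate the at most $N^{n_S}$ reachable states at each step.

*Continuous model.* Take a step $\eta=2^{-L}$ with $\beta\varepsilon/14<\eta\le\beta\varepsilon/7$. Use Euler steps with controls in $[-1,1]^m\cap\eta\mathbb Z^m$, rounding states to a lattice of spacing $\eta^2$ through the initial state.

Given a true control, average it over each step and round it. Since $f$ is affine and bounded by $1$ on the control cube, it is $1$-Lipschitz in $u$. The errors therefore satisfy $e_{j+1}\le(1+\eta)e_j+3\eta^2$, so the final error is below $6\eta$. The same estimate compares each discrete path with the true trajectory of its control. There are $1/\eta$ steps, $O(\eta^{-2D})$ states and $O(\eta^{-m})$ controls.

*Integrator systems.* Round only $c$. This gives a layered graph with $O(\eta^{-2n_c})$ nodes per layer, whose edges carry displacements of the private states.

For each dyadic interval of $2^j$ steps and each pair of end nodes, store the set of path displacements on a lattice of spacing $\xi_j=2^j\eta^2/(L+1)$. To form a set at level $j+1$, take the union over middle nodes of the Minkowski sums of two level-$j$ sets, and round. By induction the error at level $j$ is at most $(j+1)\xi_j$. At the top level this is $\eta$, so the total error is at most $7\eta$.

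Each set fits in an array with $O((L+1)/\eta)$ entries along each of at most $D-n_c$ axes. A Minkowski sum takes nearly linear time by the fast Fourier transform. There are $O(\eta^{-6n_c-1})$ sums and $O(\eta^{-2n_c-m-1})$ edges, which gives the bound. ∎

### B. Residue Checks

Fix a Subset Sum instance. A list of moduli has *threshold $E$* if every subset sum that is congruent to $t$ modulo $E$ of them equals $t$. Every subset sum is within $\mu t$ of $t$. Hence pairwise coprime moduli have threshold $E$ if any $E$ of them have product greater than $\mu t$.

**Lemma 1.** For fixed $J\ge E\ge1$, one can compute in polynomial time $J$ moduli of threshold $E$, the largest being $P=O((\mu t)^{1/E})$.

*Proof.* Let $Q=\lceil(\mu t)^{1/E}\rceil$, and use Gödel's moduli $P_\rho=1+\rho\,J!\,Q$ for $1\le\rho\le J$. A prime dividing two of them divides their difference, and hence divides $J!\,Q$, which is impossible. Each modulus exceeds $Q$. ∎

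Consequently, an algorithm that decides Subset Sum in time $P^\gamma$ times a polynomial, with $\gamma<E$, contradicts H.

### C. Connected Obstacles

**Theorem 1. The bounding box cannot be improved.** Assume H, and let $k\ge2$ and all $d_i=d$. Let $K$ be the closure of a bounded connected open set $\Omega$. If $K'$ does not contain the bounding box $K_1\times\dots\times K_k$, then

$$\gamma_{\rm grid}\ge 2d+n_c .$$

In particular, for two subsystems, $\gamma_{\rm grid}=n$.

*Proof.* Since $K'$ is closed, there is a rational $p\notin K'$ such that each $p_i$ lies in the $i$th projection of $\Omega$. Choose a rational piecewise linear path $\Gamma:[0,k]\to\Omega$ with $\Gamma_i(i)=p_i$ for each $i$. By compactness there is an integer $L$ such that

$$(\Gamma_1(s_1),\dots,\Gamma_k(s_k))\in\Omega\quad\text{whenever all }|s_i-s_1|\le k/L. \tag{3}$$

*States.* Apply Lemma 1 with $J=E=2d+n_c$. Split the moduli into a shared list of length $n_c$ and two lists, labelled $+$ and $-$, of length $d$ each.

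The shared state stores one residue for each shared modulus. Subsystem $i$ privately stores:

- a *side*, either $+$ or $-$;
- one residue for each modulus in the list of its current side;
- a counter $\kappa_i\in\{0,\dots,kL\}$.

The side and counter can be packed into one coordinate together with a residue, so $N=2(kL+1)P$ suffices. Residues and counters start at zero.

*Dynamics.* There are $k$ stages of $L$ rounds each. At the start of stage $j$, subsystems $i\ge j$ take side $+$ and the others take side $-$. A round proceeds as follows.

1. The next $\mu$ control bits select a subset. Its sum is accumulated in all stored residues.
2. A subsystem *accepts* if its private residues and the shared residues all agree with $t$. If it accepts, it keeps its side. Otherwise it changes side.
3. Each subsystem now on side $+$ increments its counter. All residues are reset.

The outputs are $h_i=\Gamma_i(\kappa_i/L)$. Every update has the self-contained form of Definition 5.

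*Solvable instances.* Select a solution in every round. Every subsystem always accepts, so $\kappa_i=iL$ and $h=p\notin K'$. The answer must be "safe."

*Unsolvable instances.* Fix any control, a stage, and two subsystems. If they are on the same side, they perform the same check and stay together for the rest of the stage.

If they are on opposite sides, then together they check all $E$ moduli, so they cannot both accept. If exactly one accepts, they end up on the same side. If neither accepts, they exchange sides.

Thus the differences between their counter increments alternate in sign until the two meet, and are zero afterwards. Over the stage these differences sum to at most $1$ in absolute value. Over all stages, $|\kappa_i-\kappa_1|\le k$, so $h\in K$ by (3). The answer must be "unsafe."

The input has polynomial length and $N=O(P)$. Hence H gives $\gamma_{\rm grid}\ge E$. For $k=2$ we have $E=n$, and Proposition 1 gives equality. ∎

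### D. Higher Exponents and Continuous Time

We next encode residue checks in a differential equation. The difficulty is that a continuous control could select a fraction of an item. We prevent this with a shared clock that falls behind whenever a choice is ambiguous.

**Lemma 2.** Let $n_c\ge2$ and $o,p\in\mathbb Q^k$, and put $C=1+|p-o|$. Suppose we are given $n-2$ moduli of threshold $E$, the largest being $P$. In polynomial time one can construct an integrator system with one control, an initial state, and a scale with $1/\varepsilon=O(CP(n\mu)^6)$, such that:

1. Every control yields $h=\varepsilon\,(o+\lambda\circ(p-o))$ for some $\lambda\in[0,1]^k$.
2. If the instance is solvable, some control yields $\lambda=(1,\dots,1)$.
3. Otherwise, the support $S$ of $\lambda$ is always empty or satisfies $n_S<E+2$.

The same conclusions hold with position outputs $h_i=\pi_i$, where $\pi_i$ is one additional private state, not counted in $n$ or $n_S$. That system is not of integrator type.

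*Proof.* Call two shared coordinates $\tau$ and $\theta$. The other $n-2$ coordinates form a vector $R$ of *registers*, one for each modulus $P_\rho$.

*Items.* List the $\mu$ vectors $(a_j\bmod P_\rho)_\rho$. For each $\rho$, append $\mu$ copies of $-P_\rho$ times the $\rho$th unit vector. Call the resulting vectors $v_1,\dots,v_M$, where $M=\mu(n-1)$, and let $v_0=(t\bmod P_\rho)_\rho$.

If the instance is solvable, some subset of $v_1,\dots,v_M$ sums to $v_0$, because the appended vectors can cancel the carries. Otherwise, every subset sum agrees with $v_0$ in fewer than $E$ coordinates.

*Dynamics.* Write $[x]=\max(0,\min(1,x))$, and set

$$w=\frac1{8M+1},\quad \tau_j=(8j-2)w,\quad b=\frac{w^2}{16},\quad \Delta=\frac{w^2}{3P},\quad \varepsilon=\frac{b^2\Delta}{4C}.$$

Start from $\tau=\theta=0$ and $R=-\Delta v_0$, and let

$$\begin{aligned}
\dot\theta&=u,\\
\dot\tau&=\sigma:=1-\frac w2\Big[2-\frac{|\theta|}{w}\Big]\max_{1\le j\le M}\Big[2-\frac{|\tau-\tau_j|}{w}\Big],\\
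\dot R&=\frac{\Delta}{w}\,\sigma\,\Big[\frac\theta w\Big]\sum_{j=1}^M\Big[1-\frac{|\tau-\tau_j|}{w}\Big]v_j .
\end{aligned}$$

Let $R_i$ consist of the registers in $x_i$. Define

$$G=\Big[\frac{\tau-1+b}{b}\Big],\qquad \Lambda_i=\Big[1-\frac{|R_i|}{\Delta}\Big],\qquad h_i=\varepsilon\big(o_i+(p_i-o_i)G\Lambda_i\big).$$

The function $\sigma$ is $1$-Lipschitz with values in $[1/2,1]$. The terms in the sum have disjoint supports. Hence $\dot R$ is bounded by $\Delta P/w\le1$ and has Lipschitz constant at most $3\Delta P/w^2=1$. The outputs have Lipschitz constant at most $\varepsilon C(1/b+1/\Delta)\le1$. So the system satisfies Definition 6, and statement 1 holds with $\lambda_i=G\Lambda_i$.

*Ambiguous choices.* Suppose that at some time $s_0$ we have $|\theta|\le w$ and $|\tau-\tau_j|\le w$ for some $j$. Then $s_0\ge5w$, and both brackets in $\sigma$ are at least $1/2$ throughout $[s_0-w/2,s_0]$. Therefore

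$$1-\tau(1)=\int_0^1(1-\sigma)\,ds\ \ge\ \frac w2\cdot\frac14\cdot\frac w2=b .$$

So $G=0$ and $\lambda=0$.

*Statement 3.* Suppose $\lambda\ne0$. Then $\tau(1)>1-b$, so the clock crosses every interval $|\tau-\tau_j|\le w$. During each crossing $|\theta|>w$, so $[\theta/w]$ is constantly $0$ or constantly $1$. Changing variables from time to $\tau$ gives

$$R(1)=\Delta\Big(\sum_{j\in A}v_j-v_0\Big)\quad\text{for some }A\subseteq\{1,\dots,M\}. \tag{4}$$

Thus $\Lambda_i>0$ only if $R_i=0$. All $n_S-2$ registers of $x_S$ therefore vanish. For an unsolvable instance this forces $n_S-2<E$.

*Statement 2.* Choose $A$ with $\sum_{j\in A}v_j=v_0$. During the time interval $[\tau_j-2w,\tau_j+2w]$, hold $\theta=2w$ if $j\in A$ and $\theta=-2w$ otherwise. Each such interval is preceded by a gap of length $4w$, which is enough to move $\theta$ into place. Then $\sigma\equiv1$, so $G=1$, and (4) gives $R(1)=0$.

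*Position outputs.* Let $\pi_i(0)=\varepsilon o_i$ and $\dot\pi_i=(2\varepsilon/b)(p_i-o_i)G\Lambda_i$. By the choice of $\varepsilon$, this is bounded by $1$ and is $1$-Lipschitz. Whenever $G>0$, the clock has passed $\tau_M+2w=1-w$, so $\sigma=1$ and $R$ is constant. Integration gives statement 1 with $\lambda_i=G^2\Lambda_i$, evaluated at time $1$. Statements 2 and 3 follow as before. ∎

The geometric condition that we need is the following.

**Definition 7. Corner.** A pair $o,p\in\mathbb Q^k$ is a *$D$-corner* of $K$ if $o+\lambda\circ(p-o)\in K$ for every $\lambda\in[0,1]^k$ whose support $S$ is empty or has $n_S<D$.

**Corollary 1.** Assume H. If $K$ has a $D$-corner with $p\notin K'$, then $\gamma_{\rm grid}\ge D$. If also $n_c\ge2$, then $\gamma_{\rm int}\ge D-2$.

*Proof.* Since $p\notin K$, we have $D\le n$.

For the grid model, apply Lemma 1 with $J=n$ and $E=D$, and take $N=P$. The $\mu$ control bits select a subset, and each coordinate accumulates its sum modulo one modulus. Let $h_i=p_i$ if all residues in $x_i$ agree with $t$, and $h_i=o_i$ otherwise. A solution gives $h=p$. If there is no solution, the set $S$ of agreeing subsystems is empty or has $n_S<D$, so $h\in K$.

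For the continuous model we may assume $D\ge3$. Apply Lemma 2 to the moduli of Lemma 1, with $J=n-2$ and $E=D-2$. ∎

Call $K$ *solid* if $q\in K$ and $|p_i|\le|q_i|$ for all $i$ imply $p\in K$. Balls, axis-aligned ellipsoids and boxes centered at the origin are solid, and so are their unions.

**Theorem 2. The shape determines the exponent.** Assume H and one of the following.

- **(a)** $K$ is solid, $K^{[D]}\subset\operatorname{int}K'$, and $K^{[D-1]}\not\subseteq K'$.
- **(b)** $K$ is convex with nonempty interior, and $K'$ lies in a sufficiently small neighborhood of $K$. Here $D$ is the largest value of $n_{\operatorname{supp}\nu}$ over outer normals $\nu$ at boundary points with a unique supporting hyperplane.
- **(c)** $K=\{\Phi\le0\}$ for a $C^1$ function $\Phi$ whose gradient is nonzero on $\{\Phi=0\}$, and $K'$ lies in a sufficiently small neighborhood of $K$. Here $D=n$.

Then $\gamma_{\rm grid}=D$. If $n_c\ge2$, then also

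$$D-2\le\gamma_{\rm int}\le D+5n_c+m+1,\qquad D-2\le\gamma_{\rm cont}\le2D+m+1 .$$

*Proof.* The upper bounds follow from Proposition 1. For (b), we use the fact that a full-dimensional closed convex set is the intersection of its supporting half-spaces at points where the supporting hyperplane is unique [14, Theorem 18.8]. Each of these half-spaces involves only the coordinates of a set $S$ with $n_S\le D$, so $K^{[D]}=K$.

For the lower bounds we construct a corner and apply Corollary 1.

(a) Take $p\in K^{[D-1]}\setminus K'$ and $o=0$. The hull is solid and $K'$ is closed, so we may shrink the coordinates of $p$ slightly to make them rational. If $\lambda$ has nonempty support $S$ with $n_S<D$, there is $q\in K$ with $q_S=p_S$. Then $|\lambda_ip_i|\le|q_i|$ for all $i$, so $\lambda\circ p\in K$. Also $0\in K$.

(b) Choose a boundary point $x$ whose normal $\nu$ attains $D$. Let $I=\operatorname{supp}\nu$ and $r=|I|$. Put $e_i=1/\nu_i$ for $i\in I$ and $e_i=0$ otherwise. For $\eta>0$, define

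$$o=x-\eta\Big(1-\frac1{2r}\Big)e,\qquad p=o+\eta e .$$

Then $\nu\cdot(p-x)=\eta/2$, so $p\notin K$.

Every $\lambda$ allowed in Definition 7 vanishes at some index of $I$. The corresponding point is therefore $x+\eta v$ with $\nu\cdot v\le-1/2$, where $v$ ranges over a fixed finite union of boxes. Since the supporting hyperplane at $x$ is unique, every direction $v$ with $\nu\cdot v<0$ points into $\operatorname{int}K$. Apply this to the vertices of the boxes and use convexity. For small $\eta$, all these points lie in $\operatorname{int}K$.

These points form a compact set, so we may perturb $o$ and $p$ to be rational. This gives a $D$-corner, and $p\notin K'$ whenever $K'$ is close enough to $K$.

(c) Let $x$ maximize the sum of coordinates over $K$. Then $\nabla\Phi(x)$ is a positive multiple of $\nu=(1,\dots,1)$. The construction in (b) applies, because the first-order expansion of $\Phi$ at $x$ places the required points in $\operatorname{int}K$. ∎

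Coupling is essential in (a). If the subsystems share neither states nor controls, each $|h_i|$ can be maximized separately. For solid $K$, a state is then unsafe exactly when the vector of maxima lies in $K$.

In the cases of Theorem 2, the following extension of the method of [1] attains the optimal grid exponent.

**Algorithm 1. Merged SCS formulation.**

1. Find the least $D$ with $K^{[D]}\subset\operatorname{int}K'$.
2. For each $S$ with $n_S\le D$, compute the BRS of $K_S$ for the merged subsystem $x_S$.
3. Intersect the back projections, as in (2).

## V. Examples

### A. A Round Obstacle

Let all $d_i=d$, let $K$ be the Euclidean unit ball, and let $K'=\alpha K$. A point lies in $K^{[rd+n_c]}$ exactly when every $r$ of its coordinates have squares summing to at most $1$. Averaging over these sets of coordinates bounds its Euclidean norm by $\sqrt{k/r}$. The point $(1,\dots,1)/\sqrt r$ attains the bound.

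Under H, Theorem 2(a) therefore gives, for $1\le r\le k$,

$$\gamma_{\rm grid}=rd+n_c\qquad\text{when}\qquad\sqrt{k/r}<\alpha<\sqrt{k/(r-1)} .$$

For $r=1$ the upper limit is infinite. With two subsystems, the circumscribed square inflates a disc by $\sqrt2$. Any smaller factor has exponent $n$ on grids, and at least $n-2$ in continuous time if $n_c\ge2$.

We now let $k$ grow, while each subsystem keeps the dimensions used for the Acrobatic Quadrotor in [1].

**Corollary 2.** Consider the continuous model with one control, two shared states, two private states per subsystem, and a Euclidean ball in the $k$ position coordinates. Consider algorithms running in time polynomial in $k$, $\ell$ and $1/\varepsilon$.

1. Under H, none achieves $\alpha=o(\sqrt k)$.
2. If $\mathrm P\ne\mathrm{NP}$, none achieves $\alpha=k^{1/2-\delta}$ for any fixed $\delta\in(0,1/2)$.

*Proof.* Use Lemma 2 with position outputs and one register per subsystem. For a positive integer $q$, take $E=q^2+1\le k$, $o=0$ and $p=(1,\dots,1)/q$. For an unsolvable instance, the final position always has Euclidean norm at most $\varepsilon$. For a solvable one, it can have norm $\varepsilon\sqrt k/q$.

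For statement 1, fix $q$ so that $E$ exceeds the degree of the running time. Then fix $k\ge E$ with $\alpha(k)<\sqrt k/q$. The moduli of Lemma 1 give a contradiction to H.

For statement 2, take $q=\lceil\log_2(\mu t)\rceil+1$, and let $k$ be the least integer above $\max(E,q^{1/\delta})$. The first $k$ primes have threshold $E$, since $2^E>\mu t$. With these moduli, $k$, $\ell$ and $1/\varepsilon$ are polynomial in the length of the Subset Sum instance, and $\sqrt k/q>k^{1/2-\delta}$. The claim follows because Subset Sum is NP-hard. ∎

### B. A Diagonal Wall

Take two subsystems with $d_1=d_2=d$, fix $W\ge2$, and let

$$K=\{p\in[-W,W]^2:\ |p_1-p_2|\le1\}.$$

Projection fills in the whole square. Nevertheless, under H, Theorem 1 shows that any tolerance that omits the far corner $(W,-W)$ has $\gamma_{\rm grid}=n$.

Since $W$ is arbitrary, the largest output difference between two grid systems driven by the same control cannot be estimated within any constant factor at an exponent below $n$. In contrast, deciding whether this difference is exactly zero is an equivalence test for automata. That test has exponent at most $d+n_c$ [13].

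In continuous time our bound is weaker. The points $o=(-1/2,1/2)$ and $p=(3/2,-3/2)$ form an $n$-corner. Under H, and for $n_c\ge2$, Corollary 1 gives $\gamma_{\rm int}\ge n-2$ when the tolerance thickens the wall by a factor less than three.

## VI. Conclusions and Future Work

Under SETH, projecting the obstacle gives the best worst-case exponent on grids, both for connected obstacles with two equal subsystems and for solid obstacles with any number of subsystems. For solid obstacles and at least two shared states, the lower bound extends to Lipschitz differential equations with a loss of two. For integrator systems it is matched up to a term that depends only on the numbers of shared states and controls.

These results concern classes of systems, and a particular model may have further structure. For the Dubins Car, the heading and the position along any direction form an SCS, so every convex polygon decomposes exactly.

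Two questions remain open. The first is whether Theorem 1 holds in the continuous model: its proof lets a small change in a residue cause a large change in later motion, which the unit Lipschitz bound forbids. The second is to find the exact exponent for non-solid obstacles with three or more subsystems and coarse tolerances.
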